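\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\title{A short convergence proof for the Scholtes relaxation\\ in pessimistic bilevel optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pessimistic bilevel program with a convex lower level can be approached by applying the Scholtes relaxation to its Karush--Kuhn--Tucker (KKT) reformulation. The main convergence theorem for this method, due to Benchouk, Jolaoso, Nachi, and Zemkoho, says that limits of stationary points of the relaxed problems are C-stationary under M-type qualification conditions. We give a short elementary proof under the same hypotheses. The relaxed multipliers satisfy one equation and one inequality per lower-level constraint, which pass to the limit and encode all the index conditions of C-stationarity. A single inner product then excludes abnormal multipliers. No active set or multiplier support is followed along the sequence, and a boundedness claim left unjustified in the original proof is no longer needed. As complements, we show that two hypotheses of the theorem follow from the others and that, if they are kept, convexity can be dropped.
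\end{abstract}

\section{Introduction}\label{sec:intro}
This note concerns the pessimistic bilevel program
\begin{equation}\tag{P$_p$}\label{P}
\min_{x\in X}\ \max_{y\in S(x)}F(x,y),\qquad S(x):=\operatorname*{arg\,min}_{y\in K(x)}f(x,y),
\end{equation}
with feasible sets $X:=\{x\in\R^n\mid G(x)\le0\}$ and $K(x):=\{y\in\R^m\mid g(x,y)\le0\}$. We adopt the standing assumptions of \cite{BJNZ}. The functions $F,f:\R^{n+m}\to\R$, $G:\R^n\to\R^p$, and $g:\R^{n+m}\to\R^q$ are of class $C^2$. For each $x\in X$, the functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex, $S(x)$ is nonempty, and the Slater condition holds; i.e., some $y$ satisfies $g_i(x,y)<0$ for all $i$.

Let $L(x,y,u):=f(x,y)+u^\top g(x,y)$ and $\cL:=\nabla_yL$. For $t\ge0$, set
\[
\cD^t(x):=\left\{(y,u)\mid \cL(x,y,u)=0,\ u\ge0,\ g(x,y)\le0,\ -u_ig_i(x,y)\le t,\ i=1,\dots,q\right\}.
\]
Then $\cD(x):=\cD^0(x)$ consists of the follower's KKT pairs, and the KKT reformulation of \eqref{P} reads
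\begin{equation}\tag{KKT}\label{KKT}
\min_{x\in X}\ \max_{(y,u)\in\cD(x)}F(x,y).
\end{equation}
The Scholtes relaxation method solves, for a sequence of positive parameters $t=t_k\downarrow0$, the problem
\begin{equation}\tag{KKT$_t$}\label{KKTt}
\min_{x\in X}\ \max_{(y,u)\in\cD^t(x)}F(x,y).
\end{equation}
This method was proposed by Benchouk, Jolaoso, Nachi, and Zemkoho \cite{BJNZ}. Their convergence results for global and local solutions already have proofs of a few lines. Our subject is their principal result, \cite[Theorem 4.3]{BJNZ}, on the C-stationarity of limits of stationary points of \eqref{KKTt}. Its proof defines new multipliers piecewise, tracks their supports, and runs a sign analysis twice: once to bound the multipliers and once to identify their limit.

The relaxation goes back to Scholtes \cite{Scholtes}, who obtained C-stationary limits for mathematical programs with complementarity constraints (MPCCs) under a linear independence condition. The paper \cite{HKS} weakens this to the MPCC Mangasarian--Fromovitz condition (MPCC-MFCQ), and the proof in \cite{BJNZ} has the same pattern as the one given there. Inexact stationary points are treated in \cite{KS}, and stability questions in \cite{LS}. The result of \cite{HKS} does not cover the bilevel theorem, whose hypotheses do not imply MPCC-MFCQ (see Example \ref{ex}). The bilevel theorem is stated again, together with versions for four other relaxations, in \cite[Theorem 4.4]{BJNZ2}.

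The tools we use have precedents. Combining the relaxed multipliers and normalizing them is standard \cite{Scholtes,HKS}. Guo, Lin, and Ye \cite{GLY} write C-stationarity without index sets for numerical purposes. An equation of the same form as the one in \eqref{lim-i} below appears in \cite[proof of Lemma 7]{CZZZ}, for a penalty approximation of \eqref{P}. The inner product in \eqref{key} is the usual device for proving that Jacobians of monotone KKT systems are nonsingular; see \cite{FP}. What we add is the observation that these tools together remove the case analysis from the convergence proof.

Our contributions are the following:
\begin{enumerate}
\item We prove \cite[Theorem 4.3]{BJNZ} directly from the definitions. The only facts used are the Bolzano--Weierstrass theorem and the positive semidefiniteness of the Hessian of a convex function; see Theorem \ref{main}.
\item We show that the compactness and set convergence hypotheses of the theorem are redundant, and that convexity is not needed if they are kept; see Propositions \ref{redundant} and \ref{nonconvex}. Neither result is used in the proof of the theorem.
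\end{enumerate}

Section \ref{sec:basic} fixes the stationarity concepts and qualification conditions. Section \ref{sec:main} contains the theorem and its proof, followed by an example and the two complements. Section \ref{sec:concl} concludes, and the complements are proved in the appendices.

\section{Basic concepts and qualification conditions}\label{sec:basic}
All the definitions in this section are those of \cite[Section 4]{BJNZ}, written in vector notation. We denote by $\cS_p(x)$ and $\cS_p^t(x)$ the solution sets of the inner maximization problems in \eqref{KKT} and \eqref{KKTt}, respectively. The excess of a set $A$ over a set $B$ is $e(A,B):=\sup_{a\in A}d(a,B)$, with $e(\varnothing,B)=0$.

Once a point $z=(x,y,u)$ has been specified, we omit the arguments of all functions. Given a multiplier $\beta\in\R^m$, we always write
\[
w:=\nabla_yg\,\beta\in\R^q,
\]
where $\nabla_yg$ is the $q\times m$ partial Jacobian. If $(y,u)\in\cD(x)$, then $\{1,\dots,q\}$ is partitioned into
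\[
\eta:=\{i\mid u_i=0,\ g_i<0\},\qquad \theta:=\{i\mid u_i=0,\ g_i=0\},\qquad \nu:=\{i\mid u_i>0,\ g_i=0\}.
\]
The first stationarity concept originates in \cite{DMZ}.

\begin{definition}\label{def:C}
A point $x\in X$ is \emph{C-stationary} if there are $(y,u)\in\cS_p(x)$ and $(\alpha,\beta,\lambda)\in\R^{p+m+q}$ such that, at $(x,y,u)$,
\begin{gather}
\nabla_xF+\nabla G^\top\alpha+\nabla_x\cL^\top\beta+\nabla_xg^\top\lambda=0,\label{Cx}\\
\nabla_yF+\nabla_y\cL^\top\beta+\nabla_yg^\top\lambda=0,\label{Cy}\\
\alpha\ge0,\quad\alpha^\top G=0,\label{CG}\\
w_\nu=0,\quad\lambda_\eta=0,\label{Cind}\\
\forall i\in\theta:\quad\lambda_iw_i\ge0.\label{Csign}
\end{gather}
\end{definition}

\begin{definition}\label{def:t}
For $t>0$, a point $x\in X$ is \emph{stationary} for \eqref{KKTt} if there are $(y,u)\in\cS^t_p(x)$, $(\alpha,\beta)\in\R^{p+m}$, and $\gamma,\mu,\delta\in\R^q_+$ such that, at $(x,y,u)$, conditions \eqref{Cx}--\eqref{CG} hold with $\lambda_i:=\delta_iu_i-\gamma_i$, and
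\begin{equation}\label{relaxed}
w_i=-\mu_i-\delta_ig_i,\qquad \gamma_ig_i=0,\qquad\mu_iu_i=0,\qquad\delta_i(u_ig_i+t)=0\qquad(i=1,\dots,q).
\end{equation}
\end{definition}

We turn to the qualification conditions. A point $x\in X$ is \emph{upper-level regular} if $\alpha=0$ is the only solution of $\nabla G^\top\alpha=0$ satisfying \eqref{CG}. For $z=(x,y,u)$ with $(y,u)\in\cD(x)$, the M-multiplier set $\Lambda_y^{em}(z)$ consists of the pairs $(\beta,\lambda)$ that satisfy \eqref{Cind} and
\begin{gather}
\nabla_y\cL^\top\beta+\nabla_yg^\top\lambda=0,\label{My}\\
\forall i\in\theta:\quad(\lambda_i>0\ \wedge\ w_i>0)\ \vee\ \lambda_iw_i=0.\label{Msign}
\end{gather}
Its subset $\Lambda^{em}(z)$ is defined by the further equation $\nabla_x\cL^\top\beta+\nabla_xg^\top\lambda=0$. The M-qualification conditions at $z$ are
\[
(A_1^m):\quad\Lambda^{em}(z)=\{0\},\qquad\qquad(A_2^m):\quad\Lambda_y^{em}(z)\subset\Lambda^{em}(z).
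\]
Together, they say precisely that
\begin{equation}\label{CQ}
\Lambda_y^{em}(z)=\{0\}.
\end{equation}
Reversing both strict inequalities in \eqref{Msign} replaces each multiplier set by its negative, so these conditions do not depend on that sign convention.

\section{Computing C-stationary points}\label{sec:main}
We can now state the convergence theorem, with its original hypotheses, and prove it.

\begin{theorem}[{\cite[Theorem 4.3]{BJNZ}}]\label{main}
Let $t_k\downarrow0$, let $x^k$ be stationary for \eqref{KKTt} with $t=t_k$, and let $x^k\to\bar x$. Suppose that $\bar x$ is upper-level regular, that $\cS_p(\bar x)$ is nonempty and compact, that $(A_1^m)$ and $(A_2^m)$ hold at $(\bar x,y,u)$ for every $(y,u)\in\cS_p(\bar x)$, and that
\begin{equation}\label{excess}
\lim_{k\to\infty}e\big(\cS_p^{t_k}(x^k),\,\cS_p(\bar x)\big)=0.
\end{equation}
Then $\bar x$ is C-stationary.
\end{theorem}

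\begin{proof}
Take $z^k=(x^k,y^k,u^k)$ and its multipliers from Definition \ref{def:t}. By \eqref{excess} and compactness, we may pass to a subsequence along which $z^k\to\bar z=(\bar x,\bar y,\bar u)$ with $(\bar y,\bar u)\in\cS_p(\bar x)$. Also, $\bar x\in X$, as $X$ is closed. At $z^k$, with the superscript $k$ omitted, \eqref{relaxed} gives for every $i$
\begin{equation}\label{id}
\begin{aligned}
u_iw_i+g_i\lambda_i&=-\mu_iu_i-\gamma_ig_i=0,\\
\lambda_iw_i&=(\gamma_i-\delta_iu_i)(\mu_i+\delta_ig_i)=\gamma_i\mu_i-\delta_i^2u_ig_i\ge0.
\end{aligned}
\end{equation}

Let $\rho_k:=\|(1,\alpha^k,\beta^k,\lambda^k)\|^{-1}$. Along a further subsequence, $\rho_k(1,\alpha^k,\beta^k,\lambda^k)$ converges to a unit vector $(\rho,\alpha,\beta,\lambda)$ with $\rho\ge0$, and then $\rho_kw^k\to w=\nabla_yg(\bar x,\bar y)\beta$. Multiply \eqref{Cx}--\eqref{CG} at $z^k$ and the first line of \eqref{id} by $\rho_k$, and the second line by $\rho_k^2$. In the limit we obtain, at $\bar z$, condition \eqref{CG} and
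\begin{gather}
\rho\nabla_xF+\nabla G^\top\alpha+\nabla_x\cL^\top\beta+\nabla_xg^\top\lambda=0,\label{lim-x}\\
\rho\nabla_yF+\nabla_y\cL^\top\beta+\nabla_yg^\top\lambda=0,\label{lim-y}\\
\bar u_iw_i+g_i\lambda_i=0,\qquad\lambda_iw_i\ge0\qquad(i=1,\dots,q).\label{lim-i}
\end{gather}
The equation in \eqref{lim-i} reduces to $w_i=0$ for $i\in\nu$ and to $\lambda_i=0$ for $i\in\eta$. Thus \eqref{Cind} and \eqref{Csign} hold. If $\rho>0$, the multipliers $(\alpha,\beta,\lambda)/\rho$ therefore show that $\bar x$ is C-stationary.

Suppose that $\rho=0$. Then \eqref{lim-y} is \eqref{My}, and its inner product with $\beta$ is
\begin{equation}\label{key}
\beta^\top\nabla^2_{yy}L(\bar z)\,\beta+\sum_{i=1}^q\lambda_iw_i=0.
\end{equation}
Every term is nonnegative, by the convexity of $L(\bar x,\cdot,\bar u)$ and by \eqref{lim-i}. Hence $\lambda_iw_i=0$ for all $i$, so that $(\beta,\lambda)\in\Lambda_y^{em}(\bar z)$, and \eqref{CQ} gives $(\beta,\lambda)=0$. Now \eqref{lim-x} reads $\nabla G^\top\alpha=0$, and upper-level regularity gives $\alpha=0$. This contradicts $\|(\rho,\alpha,\beta,\lambda)\|=1$.
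\end{proof}

\begin{remark}\label{rem}
The proof in \cite{BJNZ} normalizes by the norm of $\chi_k=(\alpha^k,\beta^k,\tilde\mu^k,\tilde\gamma^k,\delta^k_{\eta\cup\nu})$, where $\tilde\mu^k$ and $\tilde\gamma^k$ are piecewise defined variants of $-w^k$ and $-\lambda^k$. It derives the sign condition \eqref{Msign} from the claim that $\delta_i^k/\|\chi_k\|$ is bounded for $i\in\theta$. These $\delta_i^k$ are not components of $\chi_k$, and no justification of the claim is given there. In the proof above, \eqref{Msign} comes from \eqref{key}, and no estimate on $\delta^k$ is required.
\end{remark}

The next example shows that, under the hypotheses of the theorem, $\chi_k$ need not control $\delta^k_\theta$ and MPCC-MFCQ may fail.

\begin{example}\label{ex}
Let $n=m=p=q=1$ and
\[
F(x,y):=x^2+2y,\qquad G(x):=x^2-1,\qquad f(x,y):=\tfrac12y^2,\qquad g(x,y):=-y.
\]
Here $\cL=y-u$ and $\cD^t(x)=\{(y,y)\mid0\le y\le\sqrt t\}$, so that $\cS_p^t(x)=\{(\sqrt t,\sqrt t)\}$ and $\cS_p(x)=\{(0,0)\}$. The point $x^k=0$ is stationary for $t=t_k$, with the unique multipliers
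\[
\alpha^k=\gamma^k=\mu^k=0,\qquad\beta^k=-1,\qquad\delta^k=1/\sqrt{t_k}.
\]
At $\bar z=0$, we have $\theta=\{1\}$. Equation \eqref{My} gives $\lambda=\beta=-w$, and then \eqref{Msign} forces $\beta=0$. So \eqref{CQ} holds, and the other hypotheses of Theorem \ref{main} are clear. We have $\lambda^k=w^k=1$ and $\chi_k=(0,-1,-1,-1)$ for all $k$, whereas $\delta^k\to\infty$. Moreover, the gradients of $\cL$, $g$, and $u$ with respect to $(x,y,u)$ sum to zero, while MPCC-MFCQ at $\bar z$ would require them to be linearly independent.
\end{example}

We close the section with two results on the hypotheses. Both are adaptations of ideas from the theory of strongly regular KKT points \cite{Kojima,DR,KK}. The first shows that the compactness of $\cS_p(\bar x)$ and condition \eqref{excess} can be deleted from Theorem \ref{main}.

\begin{proposition}\label{redundant}
Let $\bar x\in X$, and let $(A_1^m)$ and $(A_2^m)$ hold at $\bar z=(\bar x,\bar y,\bar u)$ for one pair $(\bar y,\bar u)\in\cD(\bar x)$. Then $S(\bar x)=\{\bar y\}$ and $\cD(\bar x)=\cS_p(\bar x)=\{(\bar y,\bar u)\}$. Moreover, \eqref{excess} holds whenever $t_k\downarrow0$ and $x^k\to\bar x$ in $X$.
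\end{proposition}

The second shows that convexity, which is a standing assumption in \cite{BJNZ}, serves only to shorten the last paragraph of our proof.

\begin{proposition}\label{nonconvex}
Theorem \ref{main}, as stated, remains true without lower-level convexity and without the Slater condition.
\end{proposition}

Self-contained proofs are given in Appendices \ref{app1} and \ref{app2}.

\section{Conclusion and topics for future work}\label{sec:concl}
The convergence of the Scholtes relaxation to C-stationary points rests on the relations \eqref{id}, which do not involve $t$ or any index set, and on the identity \eqref{key}. Proposition \ref{redundant} also exposes a limitation of the theorem: its qualification conditions force the follower's response at the limit point to be unique. As the pessimistic model is designed for multiple responses, it would be useful to find weaker conditions that allow them. It would also be of interest to look for analogues of \eqref{id} for the other relaxations studied in \cite{BJNZ2}.

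\section{Appendices}
\subsection{Proof of Proposition \ref{redundant}}\label{app1}
If $x\in X$, $t\ge0$, and $(y,u)\in\cD^t(x)$, then $y$ minimizes the convex function $L(x,\cdot,u)$. Hence
\begin{equation}\label{dual}
f(x,y)-qt\ \le\ L(x,y,u)\ \le\ f(x,v)+u^\top g(x,v)\qquad\text{for all }v\in\R^m.
\end{equation}
In particular, $\bar y\in S(\bar x)$. Let $\bar y+\beta$ be any point of the convex set $S(\bar x)$, and let $v=\bar y+s\beta$ with $0\le s\le1$. Inequality \eqref{dual} at $\bar z$, with $t=0$, gives $\bar u^\top g(\bar x,v)\ge0$, so that $g_\nu(\bar x,v)=0$. Then $L(\bar x,v,\bar u)=L(\bar z)$, so $v$ also minimizes $L(\bar x,\cdot,\bar u)$ and $\cL(\bar x,v,\bar u)=0$. Differentiating at $s=0^+$ yields $w_\nu=0$ and $\nabla_y\cL(\bar z)\beta=0$. Since $\nabla_y\cL$ is symmetric, $(\beta,0)\in\Lambda_y^{em}(\bar z)=\{0\}$. Thus $S(\bar x)=\{\bar y\}$.

Now let $t_k\downarrow0$, $x^k\to\bar x$ in $X$, and $(y^k,u^k)\in\cD^{t_k}(x^k)$. We claim that $(y^k,u^k)\to(\bar y,\bar u)$. By the Slater condition at $\bar x$, there are $\hat y$ and $c>0$ with $g_i(x^k,\hat y)\le-c$ for all $i$ and all large $k$. Put
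\[
\varepsilon_k:=\max\{0,\,g_1(x^k,\bar y),\dots,g_q(x^k,\bar y)\},\qquad v^k:=\frac{c\,\bar y+\varepsilon_k\hat y}{c+\varepsilon_k}.
\]
Then $\varepsilon_k\to0$ and $v^k\to\bar y$, and convexity gives $v^k\in K(x^k)$ for large $k$. By \eqref{dual}, both $v^k$ and $y^k$ lie in the convex set
\[
C_k:=\{v\in K(x^k)\mid f(x^k,v)\le f(x^k,v^k)+qt_k\}.
\]
If $\|y^k-v^k\|\ge r>0$ along a subsequence, then each corresponding $C_k$ contains a point at distance $r$ from $v^k$. A cluster point of these points belongs to $S(\bar x)$ and is at distance $r$ from $\bar y$, which is impossible. Therefore $y^k\to\bar y$.

Taking $v=\hat y$ in \eqref{dual} gives
\[
c\sum_{i=1}^qu_i^k\le f(x^k,\hat y)-f(x^k,y^k)+qt_k,
\]
so $(u^k)$ is bounded. Any cluster point $u$ satisfies $(\bar y,u)\in\cD(\bar x)$, whence $\nabla_yg(\bar x,\bar y)^\top(u-\bar u)=0$ and $(u-\bar u)_\eta=0$. So $(0,u-\bar u)\in\Lambda_y^{em}(\bar z)=\{0\}$, and the claim is proved.

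Since $\cD(\bar x)\subset\cD^{t_k}(\bar x)$, the claim applied to constant sequences gives $\cD(\bar x)=\{(\bar y,\bar u)\}$, and hence $\cS_p(\bar x)=\{(\bar y,\bar u)\}$. Finally, if \eqref{excess} failed, then along a subsequence we could choose points of $\cS_p^{t_k}(x^k)\subset\cD^{t_k}(x^k)$ bounded away from $(\bar y,\bar u)$, contrary to the claim. \qed

\subsection{Proof of Proposition \ref{nonconvex}}\label{app2}
The proof of Theorem \ref{main} does not use the Slater condition. It uses convexity only to deduce $(\beta,\lambda)=0$ from \eqref{Cind}, \eqref{Csign}, \eqref{My}, and \eqref{CQ} at $\bar z$. We give another proof of this implication, which is immediate if $\theta=\varnothing$.

For $\tau\in[0,1]^\theta$, consider the square homogeneous linear system in $(\beta,\lambda)$ formed by \eqref{Cind}, \eqref{My}, and
\[
\tau_iw_i-(1-\tau_i)\lambda_i=0\qquad(i\in\theta).
\]
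Let $\Delta(\tau)$ be its determinant. Suppose that $\tau$ lies on an edge of the cube, so that at most one $\tau_i$ belongs to $(0,1)$. Any solution then has $\lambda_iw_i=0$ for all $i\in\theta$ with at most one exception, at which $\lambda_iw_i>0$. So the solution or its negative satisfies \eqref{Msign}, and it vanishes by \eqref{CQ}. Thus $\Delta$ has no zero on the union of the edges. As this union is connected, $\Delta$ has the same strict sign at all vertices.

Each $\tau_i$ enters only one row of the system, so $\Delta$ is affine in each variable separately. Every value of $\Delta$ on the cube is therefore a convex combination of its values at the vertices, and is nonzero.

A pair satisfying \eqref{Cind}, \eqref{Csign}, and \eqref{My} solves the system for $\tau_i=|\lambda_i|/(|\lambda_i|+|w_i|)$, where we set $\tau_i=0$ if $\lambda_i=w_i=0$. Hence it is zero. \qed

\end{document}
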